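# Handling Missing Data on Tree-Like Regular Expanders: Every Mask Attains the Landau Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral methods impute missing node attributes by exploiting the frequency content of a graph signal. A band with $n$ frequencies needs at least $n$ observations, the Landau rate. Known guarantees near this rate require the observed nodes to be designed or drawn at random, whereas missing data come with a mask that nobody chose.

We show that on regular, locally tree-like graphs with a two-sided spectral gap, only the size of the mask matters. Let the graph have fixed degree and $N\to\infty$ nodes, and let the band be a union of boundedly many intervals. Then **every** mask $S$ determines $\min(|S|,n)-\varepsilon N$ dimensions of the band, with noise amplification $\exp(O(\varepsilon^{-1}\log\varepsilon^{-1}))$, independent of $N$. For Gaussian band-limited attributes at low noise, all masks of equal size therefore have nearly the same optimal error and carry nearly the same information.

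Suppose also that $|S|\ge n$ and that an arbitrarily small random fraction of the nodes is observed in addition. Then every signal of bounded energy per node in a known band is stably imputed at all but $\varepsilon N$ nodes, even if $S$ depends on the signal. This takes a bounded number of message-passing rounds and no eigendecomposition.

## 1 Introduction

Node attributes are rarely missing uniformly. Whole neighbourhoods go unrecorded, and whether a value is recorded may depend on the value. Gao et al. (2023) impute such attributes with MEGAE, an autoencoder that splits a signal into tight wavelet bands and regularizes the entropy of the band energies. They test it at missing rates up to 99% and under three missingness mechanisms. Their theory bounds the error of an entropy approximation using the *Coverage* of a kernel, which is the number of eigenvalues in its band. It does not say when a band can be recovered from the entries that remain.

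Counting gives one restriction: a band cannot be recovered from fewer entries than its Coverage. On familiar graphs this is far from sufficient. Take a cycle, a low-pass band with $\alpha N$ frequencies, and an observed arc of $pN$ nodes. Only $(\alpha p+o(1))N$ dimensions are stably determined, however large $p$ is compared with $\alpha$ (cf. Landau 1967; Slepian 1978). This raises a question: *are there sparse graphs on which the count suffices, whichever entries are missing?*

We prove that it does, up to a small fraction of the dimensions, on regular, locally tree-like, two-sided expanders. These include random regular graphs and explicit Ramanujan graphs of large girth.

The proof compares two properties of the wavelet coefficients at a single edge. A bad mask produces two large subspaces that are separated in frequency and almost separated in space. A conservation law then forces a Cauchy bilinear form of their coefficients to nearly vanish. Expansion, however, lets each subspace realize almost any coefficients in a positive fraction of the channels, so the form cannot vanish.

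**Contributions.** For this class of graphs, and for bands made of boundedly many intervals, we prove the following.

- Every mask attains the counting bound up to $\varepsilon N$ dimensions, with an explicit stability rate (Theorem 4.1).
- For Gaussian attributes, the optimal error and the information of every mask are determined to leading order at low noise (Corollary 4.6).
- With a small random sample added to the mask, recovery at almost all nodes holds for all signals at once. This covers value-dependent missingness and yields a linear-time imputer (Theorem 4.7 and Corollary 4.8).

## 2 Related Work

**Sampling of Graph Signals.** Pesenson (2008) introduced uniqueness sets for band-limited graph signals. Chen et al. (2015) select $n$ suitable nodes using the eigenvectors. Li, Jin, and Shuman (2019) build critically sampled filter banks from such sets. Puy et al. (2018) recover a band from $O(n\log n)$ random nodes drawn from an adapted distribution. In these recovery schemes the sampler controls the mask. Here the mask is arbitrary.

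**Uncertainty Principles.** For cyclic groups of prime order, every square minor of the Fourier matrix is nonzero (Chebotarëv; see Tao 2005). The example of an arc shows that this has no stable version. Olevskii and Ulanovskii (2008) and Bertolini et al. (2026) construct special uniqueness sets that serve large classes of spectra at once. Theorem 4.1 is a stable, asymptotic analogue of Chebotarëv's theorem for spectral bands.

**Eigenvectors of Regular Graphs.** The closest result is the quantum ergodicity theorem of Anantharaman and Le Masson (2015), which has the same hypotheses as ours. It says that most eigenvectors give a prescribed set its fair share of mass. See also Brooks, Le Masson, and Lindenstrauss (2016) and Anantharaman (2017). Backhausz and Szegedy (2019) prove that almost eigenvectors of random regular graphs are close to Gaussian. Dembo and McKenzie (2026) treat graphs of finite cone type, and He, Huang, and Wang (2026) treat fixed numbers of bulk eigenvectors.

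These results concern individual eigenvectors or very narrow bands. They do not exclude cancellation among a positive fraction of all eigenvectors, which is what must be ruled out at the Landau rate.

## 3 Preliminary

### 3.1 Problem Formulation

Let $G$ be a simple $d$-regular graph with $N$ nodes and adjacency matrix $A$. Its normalized Laplacian is $I-A/d$, so we may describe frequencies by eigenvalues of $A$.

An *$M$-band* is a union $B\subset[-d,d]$ of at most $M$ intervals. Let $H_B$ be the span of the eigenvectors with eigenvalues in $B$, and let $P_B$ be the orthogonal projection onto it. The Coverage of $B$ is $n_B=\dim H_B$.

A *mask* is a set $S$ of observed nodes, and $P_S$ sets all other entries to zero. Feature dimensions can be imputed separately, so we consider one signal $x\in\mathbb R^N$.

**Definition 3.1 (Recoverable Dimension).** For $t>0$, let $r(S,B,t)$ be the number of singular values of $P_S:H_B\to\mathbb R^S$ that exceed $t$.

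Thus $r(S,B,t)$ dimensions of the band can be recovered with noise amplification below $1/t$. Clearly $r(S,B,t)\le\min(|S|,n_B)$.

### 3.2 Tree-Like Expanders

**Definition 3.2 (Admissible Family).** Fix $d\ge3$ and $\beta\in(0,1)$. A family of $d$-regular graphs with $N\to\infty$ is *admissible* if:

1. every eigenvalue of $A$ on $\mathbf 1^\perp$ has absolute value at most $(1-\beta)d$;
2. for every fixed $R$, the ball of radius $R$ is a tree around all but $o(N)$ nodes.

Uniformly random regular graphs satisfy these conditions with high probability (Friedman 2008). The non-bipartite graphs of Lubotzky, Phillips, and Sarnak (1988) satisfy them deterministically.

**All results below concern an admissible family.** The constants $c,C>0$ depend only on $d$ and $\beta$, and may change between occurrences. The threshold in "for large $N$" may depend on the family and on the parameters declared fixed. It never depends on the mask, band, signal or subspace.

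Put $q=d-1$ and call $[-2\sqrt q,2\sqrt q]$ the *bulk*. The empirical eigenvalue distribution converges to the Kesten–McKay law $\mu$ (McKay 1981). This law is supported on the bulk, and its density is bounded and positive in the interior. Two facts follow.

- Only $o(N)$ eigenvalues lie outside the bulk.
- For fixed $M$ and $\eta>0$, there is $\rho>0$ such that, for large $N$, at most $\eta N$ eigenvalues lie within $\rho$ of any given set of $2M$ points.

### 3.3 Wavelet Profiles

Divide the bulk into consecutive intervals $I_1,\dots,I_m$ with $\mu(I_j)=1/m$. Let $c_j$ be their left endpoints, $h_m$ their largest length, and $P_j$ their spectral projections. Then
$$h_m\to0\quad(m\to\infty),\qquad |c_j-c_l|\ge c|j-l|/m. \tag{1}$$
The $P_j$ form an ideal tight wavelet frame on the bulk.

**Definition 3.3 (Wavelet Profile).** The profile of a signal $f$ at a directed edge $e=(e_0,e_1)$ is
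$$T_ef=\big(\sqrt m\,(P_jf)(e_i)\big)_{1\le j\le m,\ i\in\{0,1\}}\in\mathbb R^{2m}.$$

Parseval's identity gives $\|T_e\|\le\sqrt m$. The *spectrum* of a signal or subspace is the set of eigenvalues on whose eigenspaces it has a nonzero projection.

## 4 Imputation from Arbitrary Masks

This section states the results. All proofs are in the Technical Appendix.

### 4.1 The Landau Rate for Every Mask

**Theorem 4.1 (Every Mask).** Fix $M\ge1$ and $u\ge3$. For large $N$, every $M$-band $B$ and every mask $S$ satisfy
$$r(S,B,e^{-u})\ \ge\ \min(|S|,n_B)-C\,\frac{\log u}{u}\,N .$$

The constant $C$ does not depend on $M$. No oversampling is assumed, so the critical case $|S|=n_B$ is included. The theorem follows from an uncertainty principle in which no mask appears.

**Theorem 4.2 (Spatial Overlap).** Fix $\theta\in(0,1/2]$ and $\rho>0$. Let $V,W$ be subspaces of dimension at least $\theta N$ whose spectra lie in the bulk, at distance at least $\rho$ from each other. For large $N$, there are unit vectors $f\in V$ and $g\in W$ with
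$$\sum_v|f(v)g(v)|\ge\theta^{C/\theta}.$$

### 4.2 Graph Wavelets at a Single Edge

Theorem 4.2 rests on three propositions. Given $\rho>0$, fix a smooth, compactly supported real function $\chi$ with $\chi(s)=1/s$ for $\rho/2\le|s|\le2d$. For $\xi,\zeta\in\mathbb R^{2m}$, define
$$\Omega(\xi,\zeta)=\frac1m\sum_{j,l}\chi(c_l-c_j)\,(\xi_{j0}\zeta_{l1}-\xi_{j1}\zeta_{l0}).$$
By Cauchy–Schwarz, $|\Omega(\xi,\zeta)|\le\|\chi\|_\infty\|\xi\|\|\zeta\|$.

The first proposition uses the absence of short cycles. It comes from the discrete Wronskian identity.

**Proposition 4.3 (Conservation of Flux).** Let $f,g$ have spectra in the bulk at distance at least $\rho$. If the ball of radius $R+1$ around $e_0$ is a tree, then
$$|\Omega(T_ef,T_eg)|\le\sum_v|f(v)g(v)|+C_\chi\,(h_m+1/R)\,\|f\|\|g\|,$$
where $C_\chi$ depends only on $\chi$ and $d$.

The second uses expansion. It is a variance estimate in the tradition of quantum ergodicity, and its essential feature is that $C$ does not grow with $m$. We write $\mathbb E_e$ for the average over directed edges.

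**Proposition 4.4 (Variance of Profiles).** Fix $m$. For an orthogonal projection $\Pi$ on $\mathbb R^N$, let $\Sigma_e=T_e\Pi T_e^\top$ and $\bar\Sigma=\mathbb E_e\Sigma_e$. Uniformly in $\Pi$,
$$\mathbb E_e\|\Sigma_e-\bar\Sigma\|_F^2\le C\,\frac{\operatorname{rank}\Pi}{N}+o(1).$$

The third says that a large subspace realizes almost every profile on a positive fraction of the channels. Its proof uses a rescaling of the kind introduced by Barthe (1998) and Forster (2002).

**Proposition 4.5 (Realization of Profiles).** Fix $\theta\in(0,1/2]$ and $m\ge2$. Let $V$ have dimension $\lfloor\theta N\rfloor$ and spectrum in the bulk. For large $N$ there is a set $X\subset\{1,\dots,m\}$ with $|X|\ge\theta m/4$ and the following properties.

1. Each $I_j$ with $j\in X$ meets the spectrum of $V$.
2. For at least three quarters of the directed edges $e$, there is a subspace $\mathcal A_e\subset\mathbb R^{X\times\{0,1\}}$ of codimension at most $C/\theta$ such that each unit $\xi\in\mathcal A_e$ admits $f\in V$ with
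$$\|f\|\le C\theta^{-1/2},\qquad \|T_ef-\xi\|\le C(\theta m)^{-1/2}.$$

Here $\xi$ is extended by zero outside $X$.

### 4.3 Imputation Error and Information

Let $x\sim\mathcal N(0,P_B)$. Let $y$ consist of its entries on $S$, each with independent $\mathcal N(0,\sigma^2)$ noise. Write $\alpha=n_B/N$, $p=|S|/N$ and $\ell=\log(1/\sigma)$.

**Corollary 4.6 (Gaussian Attributes).** Fix $M$ and $\sigma$ with $\ell\ge6$. For large $N$, every $M$-band and every mask satisfy
$$0\le\frac1N\,\mathbb E\|x-\mathbb E[x\mid y]\|^2-(\alpha-p)_+\le C\,\frac{\log\ell}{\ell}$$
and
$$\Big|\frac1N I(x;y)-\min(\alpha,p)\,\ell\Big|\le C\log^2\ell .$$

Among masks of a given size, maximizing $I(x;y)$ is the same as maximizing the entropy of $y$. So the worst mask is within $O((\log\log\sigma^{-1})^2)$ nats per node of the maximum-entropy design.

The error bound also holds conditionally on a mask that is missing at random in the sense of Rubin (1976), since such a mechanism does not change the posterior.

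### 4.4 Missingness That Depends on the Values

We now allow arbitrary signals. The observed set is $O=S\cup Q$. The mask $S$ is arbitrary and may depend on the signal. The set $Q$ is drawn afterwards and contains each node independently with probability $\varepsilon$.

**Theorem 4.7 (All Signals).** Fix $M$ and $\varepsilon\in(0,1)$. There are $\delta=\delta(\varepsilon)>0$ and $K=K(d,\beta,\varepsilon)$ such that the following holds for large $N$. Let $B$ be an $M$-band and let $|S|\ge n_B-\delta N$. With probability at least $1-e^{-\varepsilon^2N/64}$ over $Q$, every $z\in\mathbb R^N$ satisfies
$$|z(v)|\le \frac K{\sqrt N}\Big(\|P_Oz\|+\|(I-P_B)z\|\Big)$$
at all but $\varepsilon N$ nodes $v$.

For example, suppose that, given $x$, nodes are observed independently with unknown probabilities $\pi_v(x)\ge\varepsilon$ whose average is at least $\alpha+2\varepsilon$. The observed set then has the law of $S\cup Q$, where $S$ uses the probabilities $(\pi_v-\varepsilon)/(1-\varepsilon)$. With high probability $|S|\ge n_B$, so the theorem applies.

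**Corollary 4.8 (Imputation without Eigendecomposition).** Fix $M$ and $\varepsilon,\sigma\in(0,1)$. Let $B$ be a known $M$-band and let $|S|\ge n_B$. For large $N$, there is an imputer $y\mapsto\hat x$ with the following property, with probability at least $1-e^{-\varepsilon^2N/64}$ over $Q$. Whenever
$$\|x\|\le\sqrt N,\qquad\|(I-P_B)x\|\le\sigma\sqrt N,\qquad\|y-P_Ox\|\le\sigma\sqrt N,$$
we have $|\hat x(v)-x(v)|\le15K\sigma$ at all but $\varepsilon N$ nodes. The imputer uses a number of multiplications by $A$ and entrywise vector operations that depends only on $d,M,\varepsilon,\sigma$.

**Discussion.** Three examples show that the hypotheses cannot simply be dropped.

1. *The gap must be two-sided.* In a bipartite regular graph, let $S$ be one side and let $B=[-b,b]$. Then $H_B$ splits into two subspaces of equal dimension, one supported on each side. The rank of $P_S$ on $H_B$ is $n_B/2$, even when $n_B\le|S|$.
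2. *Expansion alone is not enough.* Replace each node of an admissible graph by two twins, and each edge by all four edges between the twin pairs. The normalized gap is unchanged. Signals in $B=[-2d,2d]\setminus\{0\}$ agree on twins. A mask made of half of the pairs has rank at most $|S|/2$, although $n_B=(1+o(1))|S|$.
3. *The random sample in Theorem 4.7 is needed.* Random lifts of $K_{d+1}$ are admissible with high probability (Bordenave 2020). The lift of $(1,-1,0,\dots,0)$ is an eigenvector that vanishes on a fraction $(d-1)/(d+1)$ of the nodes and has modulus one elsewhere.

## 5 Conclusion

On regular, locally tree-like, two-sided expanders, the Coverage of a band and the number of observed entries determine how much of the band can be imputed, up to $\varepsilon N$ dimensions. The position of the missing entries does not matter.

The results are asymptotic, the constants are large, and the imputer needs to know the band. We do not know whether the rate $(\log u)/u$ is optimal, or whether the sample $Q$ can be dropped on uniformly random regular graphs. Irregular graphs are not covered.

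# Technical Appendix

- Sections A, B and C prove Propositions 4.3, 4.4 and 4.5.
- Sections D and E prove Theorems 4.2 and 4.1.
- Sections F, G and H prove Corollary 4.6, Theorem 4.7 and Corollary 4.8.

## A Proof of Proposition 4.3

Write $f=\sum_\lambda f_\lambda$ and $g=\sum_\nu g_\nu$ in eigenspaces. On directed edges define
$$J(v,w)=\sum_{\lambda,\nu}\chi(\nu-\lambda)\big(f_\lambda(v)g_\nu(w)-f_\lambda(w)g_\nu(v)\big).$$
This function is antisymmetric. Summing the bracket over $w\sim v$ gives $(\nu-\lambda)f_\lambda(v)g_\nu(v)$. Since the spectra are separated, $\chi(\nu-\lambda)=1/(\nu-\lambda)$ in every nonzero term. Hence
$$\sum_{w\sim v}J(v,w)=f(v)g(v). \tag{2}$$

Write $\chi(s)=\int\kappa(\tau)e^{is\tau}d\tau$ with $\kappa$ a Schwartz function. Put $f^\tau=e^{-i\tau A}f$ and $g^\tau=e^{i\tau A}g$. Then
$$J(v,w)=\int\kappa(\tau)\big(f^\tau(v)g^\tau(w)-f^\tau(w)g^\tau(v)\big)\,d\tau. \tag{3}$$
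Unitarity and Cauchy–Schwarz give
$$\sum_{(v,w)}|J(v,w)|\le2d\|\kappa\|_1\|f\|\|g\|. \tag{4}$$

For $1\le k\le R$, let $D_k$ be the set of nodes in the branch through $e_1$ at distance between $1$ and $k$ from $e_0$. The edges leaving $D_k$ are $(e_1,e_0)$ and a set $E_k$ of edges from depth $k$ to depth $k+1$. Summing (2) over $D_k$ gives
$$J(e_0,e_1)=\sum_{(v,w)\in E_k}J(v,w)-\sum_{v\in D_k}f(v)g(v).$$
The sets $E_k$ are disjoint. Averaging over $k$ and using (4),
$$|J(e_0,e_1)|\le\sum_v|f(v)g(v)|+\frac{2d\|\kappa\|_1}{R}\|f\|\|g\|.$$

Finally, replace $A$ by $\sum_jc_jP_j$ in (3). This turns $J(e_0,e_1)$ into $\Omega(T_ef,T_eg)$. It changes $f^\tau$ by at most $|\tau|h_m\|f\|$ in norm, and likewise for $g^\tau$. The total change is at most $4h_m\|f\|\|g\|\int|\tau\kappa(\tau)|\,d\tau$. ∎

## B Proof of Proposition 4.4

**Step 1: non-backtracking walks.** On functions of directed edges, let
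$$(\iota F)(v,w)=F(w,v),\qquad(\mathcal BF)(v,w)=\sum_{w'\sim w,\ w'\ne v}F(w,w').$$
There is $\vartheta=\vartheta(d,\beta)<1$ such that
$$\|\mathcal B^kF\|\le C(k+1)(\vartheta q)^k\|F\|\quad\text{whenever }\sum_eF(e)=0. \tag{5}$$
This is standard (cf. Lubetzky and Peres 2016), and we recall the argument.

On functions $F(v,w)=a(w)-b(v)$, the operator $\mathcal B$ acts by $(a,b)\mapsto(Aa-qb,a)$. If $F$ sums to zero, we may take $a,b\perp\mathbf1$. Then
$$\|F\|^2=d\|a\|^2+d\|b\|^2-2\langle a,Ab\rangle$$
is comparable to $\|a\|^2+\|b\|^2$ by the spectral gap.

On the $\lambda$-eigenspace of $A$, the action is a bounded $2\times2$ matrix with characteristic polynomial $z^2-\lambda z+q$. For $|\lambda|\le(1-\beta)d$, its roots have modulus at most $\vartheta q$, for some $\vartheta\in[q^{-1/2},1)$. Triangularizing this matrix gives (5) for these functions.

Their orthogonal complement consists of functions whose incoming and outgoing sums vanish at every node. It is preserved by $\iota$, and on it $\mathcal B=-\iota$ is an isometry. This proves (5).

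**Step 2: polynomial kernels.** Fix real polynomials $p_1,\dots,p_m$ whose Gram matrix in $L^2(\mu)$ is at most $2I$. Define $\tilde T_e$ and $\tilde\Sigma_e$ using $p_j(A)$ in place of $\sqrt mP_j$. Put
$$F_e=\tilde\Sigma_e-\mathbb E_{e'}\tilde\Sigma_{e'},\qquad \Delta=\sum_e\|F_e\|_F^2,\qquad Z=\sum_e\tilde T_e^\top F_e\tilde T_e.$$
Since $\sum_eF_e=0$,
$$\Delta=\sum_e\langle F_e,\tilde\Sigma_e\rangle=\langle\Pi,Z\rangle\le\sqrt{\operatorname{rank}\Pi}\,\|Z\|_F. \tag{6}$$
With $\Gamma_{ee'}=\tilde T_e\tilde T_{e'}^\top$, we also have
$$\|Z\|_F^2=\sum_{e,e'}\langle\Gamma_{ee'}^\top F_e\Gamma_{ee'},F_{e'}\rangle. \tag{7}$$

The entries of $\Gamma_{ee'}$ are entries of the matrices $(p_jp_l)(A)$. They vanish when the edges are farther apart than a fixed distance $k_0$. Each summand of (7) is bounded independently of $N$ and $\Pi$. So the edges $e$ whose ball of radius $2k_0+4$ is not a tree contribute $o(N)$.

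For any other $e$, each relevant $e'$ satisfies $(\iota^s\mathcal B^k\iota^{s'})_{ee'}=1$ for a unique triple $(k,s,s')$. Here $0\le k\le k_0+1$ and $s,s'\in\{0,1\}$, with $s=0$ when $k=0$. The matrix $\Gamma_{ee'}$ can be computed on the infinite regular tree and depends only on this triple. Call it $\Gamma_{kss'}$.

On the tree, the entry of a polynomial $h(A)$ between nodes at distance $n$ is $\int h(\lambda)\varphi_\lambda(n)\,d\mu(\lambda)$. The spherical functions $\varphi_\lambda$ satisfy
$$|\varphi_\lambda(n)|\le(n+1)q^{-n/2}$$
on the bulk (Figà-Talamanca and Nebbia 1991, Chapter II). Thus $\Gamma_{kss'}$ has four blocks of the form $\big(\int p_jp_l\,\varphi_\lambda(n)\,d\mu\big)_{j,l}$ with $|n-k|\le1$. By the Gram bound, each has norm at most $2\sup_\lambda|\varphi_\lambda(n)|$. Hence, independently of $m$,
$$\|\Gamma_{kss'}\|\le C(k+1)q^{-k/2}. \tag{8}$$

Group (7) by triples and restore the exceptional edges at a further cost $o(N)$. Applying (5) to each matrix entry of $F$ gives
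$$\begin{aligned}\|Z\|_F^2&=\sum_{k,s,s'}\sum_e\big\langle\Gamma_{kss'}^\top F_e\Gamma_{kss'},(\iota^s\mathcal B^k\iota^{s'}F)_e\big\rangle+o(N)\\&\le C\sum_{k\ge0}(k+1)^3\vartheta^k\,\Delta+o(N)\ \le\ C\Delta+o(N).\end{aligned}$$
Together with (6), this yields $\Delta\le C\operatorname{rank}\Pi+o(N)$.

**Step 3: ideal kernels.** Let $\eta\in(0,0.4)$ and choose the polynomials so that
$$\sum_j\|p_j-\sqrt m\,\mathbf 1_{I_j}\|_{L^2(\mu)}^2\le\eta^2.$$
Their Gram matrix is at most $(1+\eta)^2I\preceq 2I$. Convergence of the eigenvalue distribution gives
$$\mathbb E_e\|T_e-\tilde T_e\|_F^2=\frac2N\sum_j\operatorname{tr}\big(p_j(A)-\sqrt mP_j\big)^2\le2\eta^2+o(1).$$
By (8), $\|\tilde T_e\|\le C$ outside $o(N)$ edges, and on those edges it is bounded independently of $N$. Also $\|T_e\|\le\sqrt m$. Therefore
$$\mathbb E_e\|\Sigma_e-\tilde\Sigma_e\|_F^2\le Cm\eta^2+o(1).$$
Combine this with Step 2, let $N\to\infty$, and then let $\eta\to0$. ∎

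## C Proof of Proposition 4.5

**Step 1: rescaling the channels.** Let the columns of $U$ be a basis of $V$. For $\omega\in[0,\log m]^m$ put $E_\omega=\sum_je^{\omega_j}P_j$. Choose $\omega$ to minimize
$$\Psi(\omega)=\frac1{2N}\log\det(U^\top E_\omega^2U)-\frac\theta{2m}\sum_j\omega_j$$
on this cube. Let $\Pi$ be the orthogonal projection onto $E_\omega V$, and let $\pi_j=\frac mN\operatorname{tr}(P_j\Pi)$. Differentiation gives $\partial_j\Psi=(\pi_j-\theta/2)/m$.

Set
$$X=\{j:\omega_j=0\}\ \subset\ X^+=\{j:\omega_j<\log m\}.$$
By minimality, $\pi_j\ge\theta/2$ on $X^+$ and $\pi_j\le\theta/2$ outside $X$. The first inequality shows that $P_jV\ne0$ for $j\in X$, which is property 1.

We also have $\frac1m\sum_j\pi_j=\theta+o(1)$ and $\pi_j\le1+o(1)$. Hence $|X|/m\ge\theta/2-o(1)\ge\theta/4$ for large $N$.

**Step 2: few bad directions.** Apply Proposition 4.4 to $\Pi$. The entry of $\bar\Sigma$ at $((j,i),(l,i'))$ is
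$$\frac mN\operatorname{tr}(P_j\Pi P_l)\quad\text{if }i=i',\qquad\frac m{Nd}\operatorname{tr}(P_j\Pi P_lA)\quad\text{if }i\ne i'.$$
So $\bar\Sigma$ is block diagonal. Its $j$-th block has diagonal entries $\pi_j$ and off-diagonal entries of modulus at most $(2\sqrt q/d)\pi_j$.

Since $d\ge3$, the number $c_0=\frac14(1-2\sqrt q/d)$ is positive. The principal submatrix of $\bar\Sigma$ on the channels $X^+$ is at least $2c_0\theta I$.

By Markov's inequality, at least three quarters of the edges satisfy $\|\Sigma_e-\bar\Sigma\|_F^2\le C\theta$. Fix such an edge, and let $\Sigma_e^+$ be the principal submatrix of $\Sigma_e$ on $X^+$. If $\Sigma_e^+$ has $k$ eigenvalues below $c_0\theta$, then $k(c_0\theta)^2\le C\theta$. Thus $k\le C/\theta$. Let $\mathcal A_e$ consist of the vectors supported on $X$ that are orthogonal to these $k$ eigenvectors.

**Step 3: constructing the signal.** Let $\xi\in\mathcal A_e$ be a unit vector. It lies in the span of the remaining eigenvectors. So there is $\phi$ supported on $X^+$ with
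$$\Sigma_e^+\phi=\xi,\qquad\langle\phi,\xi\rangle\le1/(c_0\theta).$$
Put $f'=\Pi T_e^\top\phi$. Then $\|f'\|^2=\langle\phi,\xi\rangle$, and $T_ef'$ agrees with $\xi$ on $X^+$.

Let $f=\sum_je^{-\omega_j}P_jf'$. Then $f\in V$ and $\|f\|\le\|f'\|\le C\theta^{-1/2}$. Channel $j$ of $T_ef$ is $e^{-\omega_j}$ times channel $j$ of $T_ef'$. Thus $T_ef$ equals $\xi$ on $X$ and vanishes on $X^+\setminus X$. Outside $X^+$ the factor is $1/m$, so this part has norm at most $m^{-1}\sqrt m\,\|f'\|\le C(\theta m)^{-1/2}$. ∎

## D Proof of Theorem 4.2

Shrink both subspaces to dimension $\lfloor\theta N\rfloor$. We choose $m$ and $R$ large at the end, independently of $N$, and with $h_m<\rho/4$.

Proposition 4.5 gives channel sets $X$ for $V$ and $Y$ for $W$. By property 1, $|c_l-c_j|\ge\rho/2$ for $j\in X$ and $l\in Y$. Hence $X$ and $Y$ are disjoint, and $\chi(c_l-c_j)=1/(c_l-c_j)$ for these pairs.

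At least half of the edges satisfy property 2 for both subspaces. For large $N$, one such edge $e$ has a tree ball of radius $R+1$ around $e_0$. Let $\mathcal A$ and $\mathcal A'$ be its two profile subspaces. Their codimensions are at most $k=\lceil C/\theta\rceil$. Put $n=2k+1$.

**Step 1: separated groups.** By comparing medians, we find a half of $X$ and a half of $Y$ such that one lies entirely to the left of the other. Each half has at least $\theta m/8$ elements.

In each half take $2n$ consecutive groups of $w=\lfloor\theta m/(16n)\rfloor$ elements, and keep every second group. Call the kept groups $X_1,\dots,X_n$ and $Y_1,\dots,Y_n$. For large $m$ we have $w/m\ge\theta/(32n)$.

Pick any $x_a\in\{c_j:j\in X_a\}$ and $y_b\in\{c_l:l\in Y_b\}$. By (1),
$$|x_a-x_{a'}|\ge c\theta|a-a'|/n,\qquad|y_b-y_{b'}|\ge c\theta|b-b'|/n.$$
The relative order of all $2n$ points does not depend on the choice.

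**Step 2: an averaged Cauchy matrix.** Let $\mathsf C_{ab}=1/(y_b-x_a)$. By Cauchy's determinant formula, $\det\mathsf C$ is nonzero and has the same sign for all choices. The formula also gives
$$|(\mathsf C^{-1})_{ba}|=\frac{\prod_i|y_b-x_i|\ \prod_{i\ne b}|y_i-x_a|}{\prod_{i\ne a}|x_a-x_i|\ \prod_{i\ne b}|y_b-y_i|}\le(C/\theta)^{2n}. \tag{9}$$
For the inequality, each factor in the numerator is at most $2d$. In the denominator we used
$$(a-1)!\,(n-a)!\ge(n-1)!/2^{n-1}\ge\big(n/(2e)\big)^{n-1}.$$

Now choose the $2n$ points independently and uniformly in their groups, and put $\bar{\mathsf C}=\mathbb E\,\mathsf C$. Entries in distinct rows and columns are independent. So every minor of $\bar{\mathsf C}$ is the expectation of the corresponding minor of $\mathsf C$.

Because $\det\mathsf C$ has constant sign, Cramer's rule shows that the bound in (9) also holds for the entries of $\bar{\mathsf C}^{-1}$. The least singular value of $\bar{\mathsf C}$ is therefore at least $n^{-1}(\theta/C)^{2n}$.

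**Step 3: profiles with nonzero flux.** Consider the profiles supported on $\bigcup_aX_a\times\{0\}$ that are constant on each group. Consider likewise those on $\bigcup_bY_b\times\{1\}$. Normalized group indicators identify each family isometrically with $\mathbb R^n$. In these coordinates, $\Omega$ has matrix $(w/m)\bar{\mathsf C}$.

The subspaces $\mathcal A$ and $\mathcal A'$ meet these copies of $\mathbb R^n$ in dimension at least $k+1$. Since $\bar{\mathsf C}$ is invertible and $2(k+1)>n$, there is a unit $\xi$ in the first intersection with $\bar{\mathsf C}^\top\xi$ in the second. Let $\zeta$ be the unit vector in that direction. Then
$$|\Omega(\xi,\zeta)|\ge\gamma:=\frac{\theta}{32n^2}(\theta/C)^{2n}.$$
The number $\gamma$ does not depend on $m$, $R$ or $\rho$.

**Step 4: conclusion.** Realize $\xi$ and $\zeta$ by $f\in V$ and $g\in W$ as in Proposition 4.5. Then $\|f\|\|g\|\le C/\theta$. The norm bound on $\Omega$ and Proposition 4.3 give
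$$\gamma\le\sum_v|f(v)g(v)|+C_{\chi,\theta}\big(m^{-1/2}+h_m+1/R\big),$$
where $C_{\chi,\theta}$ does not depend on $m$, $R$ or $N$. Choose $m$ and $R$ so that the last term is at most $\gamma/2$. After normalizing $f$ and $g$, the sum is at least $c\theta\gamma$. Since $n\le C/\theta$ and $\theta\le1/2$, this is at least $\theta^{C/\theta}$ for a suitable $C$. ∎

## E Proof of Theorem 4.1

Let $C_1\ge1$ be the constant in Theorem 4.2. Put $t=e^{-u}$ and $\theta=2C_1(\log u)/u$. We show that
$$r:=r(S,B,t)\ge\min(|S|,n_B)-3\theta N.$$
This is trivial if $\theta>1/2$. So assume that $\theta\le1/2$ and that the inequality fails.

The singular value decomposition gives subspaces $V_0\subset H_B$ and $U_0\subset\mathbb R^S$, of dimensions $n_B-r$ and $|S|-r$, such that
$$\|P_Sf\|\le t\|f\|\quad(f\in V_0),\qquad\|P_Bz\|\le t\|z\|\quad(z\in U_0).$$
Both dimensions exceed $3\theta N$.

Put $W_0=(I-P_B)U_0$. For $g=z-P_Bz$ with $z\in U_0$, we have $\|g\|\ge\|z\|/2$ and
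$$\|P_{S^c}g\|=\|P_{S^c}P_Bz\|\le t\|z\|\le2t\|g\|.$$
In particular $\dim W_0=\dim U_0$. Splitting the sum between $S$ and its complement gives
$$\sum_v|f(v)g(v)|\le3t\|f\|\|g\|\qquad(f\in V_0,\ g\in W_0). \tag{10}$$

By Section 3.2 there is $\rho=\rho(d,M,\theta)>0$ such that, for large $N$, at most $2\theta N$ eigenvalues lie outside the bulk or within $\rho$ of an endpoint of $B$. Let $V\subset V_0$ and $W\subset W_0$ be the subspaces orthogonal to the corresponding eigenvectors. They have dimension at least $\theta N$.

The spectrum of $V$ lies in $B$ and that of $W$ lies outside $B$. Both avoid the $\rho$-neighbourhood of the endpoints, so they are at distance at least $\rho$. Theorem 4.2 and (10) give
$$3e^{-u}\ge\theta^{C_1/\theta}\ge e^{-u/2},$$
where the last step uses $1/\theta\le u$. This is false for $u\ge3$. ∎

## F Proof of Corollary 4.6

Let $s_1,\dots,s_{n_B}\in[0,1]$ be the singular values of $P_S$ on $H_B$, padded with zeros. In the singular basis the observation splits into scalar Gaussian channels. Hence
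$$\mathbb E\|x-\mathbb E[x\mid y]\|^2=\sum_i\frac{\sigma^2}{\sigma^2+s_i^2},\qquad I(x;y)=\frac12\sum_i\log\Big(1+\frac{s_i^2}{\sigma^2}\Big).$$

At least $(n_B-|S|)_+$ of the $s_i$ vanish, which gives the lower bound on the error. The error is also at most $n_B-r(S,B,\sqrt\sigma)+\sigma N$. Theorem 4.1 with $u=\ell/2$ gives the upper bound.

At most $\min(|S|,n_B)$ of the $s_i$ are nonzero, so $I(x;y)\le\min(|S|,n_B)(\ell+1)$. In the other direction,
$$I(x;y)\ge\sum_i\log_+\frac{s_i}\sigma=\int_0^\ell r(S,B,e^{-u})\,du\ge\sum_{u=3}^{\lfloor\ell\rfloor-1}r(S,B,e^{-u}).$$
Apply Theorem 4.1 at these finitely many values of $u$. The last sum is at least $(\ell-4)\min(|S|,n_B)-CN\log^2\ell$. ∎

## G Proof of Theorem 4.7

We combine Theorem 4.1 with a small-ball argument in the style of Koltchinskii and Mendelson (2015).

Choose $\delta\in(0,1/3)$ with $3\delta\log(e/(3\delta))\le\varepsilon^2/64$. By Theorem 4.1, there is $t=t(d,\beta,\varepsilon)\in(0,1)$ with $r(S,B,t)\ge n_B-2\delta N$ for large $N$. Let $V\subset H_B$ be spanned by the singular vectors with singular value at most $t$, including the kernel. Then $\dim V\le2\delta N$, and $V$ does not depend on $Q$.

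**The event.** The sets $\{v:f(v)>s\}$, for $f\in V$ and $s\in\mathbb R$, form a class of VC dimension at most $\dim V+1\le3\delta N$. By the Sauer–Shelah lemma there are at most $e^{\varepsilon^2N/64}$ of them.

By Chernoff's bound, a fixed set of size at least $\varepsilon N/4$ meets $Q$ in fewer than $\varepsilon^2N/8$ nodes with probability at most $e^{-\varepsilon^2N/32}$. So, with probability at least $1-e^{-\varepsilon^2N/64}$, this happens for none of the large sets in the class.

On that event, every $f\in V$ satisfies
$$\#\Big\{v:|f(v)|>\frac{\sqrt8\,\|P_Qf\|}{\varepsilon\sqrt N}\Big\}\le\frac{\varepsilon N}2. \tag{11}$$
Otherwise $f$ or $-f$ would exceed the threshold on at least $\varepsilon N/4$ nodes. Those among them that lie in $Q$ would then contribute more than $\|P_Qf\|^2$ to $\|P_Qf\|^2$.

**The estimate.** Given $z$, put $E=\|P_Oz\|+\|(I-P_B)z\|$. Write $P_Bz=f+z_1$ with $f\in V$ and $z_1\perp V$. The vectors $P_Sf$ and $P_Sz_1$ are orthogonal, so
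$$t\|z_1\|\le\|P_Sz_1\|\le\|P_SP_Bz\|\le E.$$
It follows that $\|z-f\|\le2E/t$ and $\|P_Qf\|\le3E/t$.

By Markov's inequality, $|(z-f)(v)|\le\sqrt{2/(\varepsilon N)}\,\|z-f\|$ at all but $\varepsilon N/2$ nodes. Adding this to (11) proves the theorem with $K=12/(\varepsilon t)$. ∎

## H Proof of Corollary 4.8

Choose $\rho=\rho(d,M,\delta)$ so that the $\rho$-neighbourhood $B'$ of $B$ in $[-d,d]$ has $n_{B'}\le n_B+\delta N$ for large $N$. Then $B'$ is an $M$-band, and Theorem 4.7 applies to it.

By Jackson's theorem there is a polynomial $h$, of degree bounded in terms of $d,\rho,\sigma$, that is within $\sigma$ of $2\min\{1,\operatorname{dist}(\lambda,B)/\rho\}$ on $[-d,d]$. On this interval, $|h|\le3$ everywhere, $|h|\le\sigma$ on $B$, and $h\ge1$ outside $B'$. Define
$$\mathcal L(z)=\|P_Oz-y\|^2+\|h(A)z\|^2+\sigma^2\|z\|^2.$$
The hypotheses give
$$\|h(A)x\|\le4\sigma\sqrt N,\qquad\mathcal L(x)\le18\sigma^2N,\qquad\mathcal L(0)\le4N.$$

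The Hessian of $\mathcal L$ lies between $2\sigma^2I$ and $22I$. Hence $O(\sigma^{-2}\log(2/\sigma))$ steps of gradient descent from zero, with step size $1/22$, produce $\hat x$ with $\mathcal L(\hat x)\le25\sigma^2N$. Each step applies $h(A)$ twice.

For $z=\hat x-x$ we obtain
$$\|P_Oz\|\le6\sigma\sqrt N,\qquad\|(I-P_{B'})z\|\le\|h(A)z\|\le9\sigma\sqrt N.$$
Theorem 4.7 for $B'$ gives $|z(v)|\le15K\sigma$ at all but $\varepsilon N$ nodes. ∎
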